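\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nom}{\mathrm{nom}}

\title{A Short Proof of the Global Control Lyapunov Function Result\\ for Force-Controlled Nonholonomic Mobile Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Wang, Han, and Wang: their explicit function $V$ is a global control Lyapunov function (CLF), with the small control property, for the force-controlled unicycle in polar coordinates. The proof uses one exact identity, one completed square, and a backstepping cancellation. It covers all their gains and every positive value of the weight $\mu$ in $V$, which they require to be small. For $\mu$ below an explicit threshold, $V$ is also a strict Lyapunov function for their nominal closed loop. The decay margin is positive definite. We show that it cannot be of class $\mathcal K$ for $V$, but can be for $e^{V/\mu}-1$. We also prove their theorem on the $\gamma m$-quadratic program ($\gamma m$-QP): the feedback has a closed form and keeps solutions safe as long as they exist. It makes the origin locally asymptotically stable if the barrier function is positive there, the small control property holds, and $\gamma m=m+1$.
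\end{abstract}

\section{Introduction}

Brockett's condition \cite{brockett} rules out continuous, time-invariant stabilization of a nonholonomic mobile robot in Cartesian coordinates. Polar coordinates avoid the obstruction because they are singular at the target. In these coordinates, Aicardi et al.\ \cite{aicardi} found a smooth parking law, together with an energy function whose derivative is only negative semidefinite. Designs that combine a control Lyapunov function (CLF) with a control barrier function (CBF) \cite{ames}, such as the $\gamma m$-QP of Jankovic \cite{jankovic}, need a \emph{strict} Lyapunov function.

For the kinematic model, global strict Lyapunov functions are constructed in \cite{restrepo,modular,partI}. In particular, \cite[Theorem~1]{partI} treats the law of \cite{aicardi} under a gain condition, which reads $\lambda k_\rho^2\ge k_\alpha^2$ in the notation below. For the force-controlled model, Han and Wang \cite{han} gave a construction valid on compact sets. Wang, Han, and Wang \cite{whw} then gave a global one, with no such gain condition. This result, \cite[Proposition~1]{whw}, is the main contribution of their paper. They combine it with a version of Jankovic's theorem for zeroing CBFs, \cite[Theorem~1]{whw}, whose proof they sketch.

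The proof of the CLF result in \cite{whw} has two stages. The first splits the angular dynamics into a linear part and a remainder. The remainder is estimated by matrix norms, the sharp constant $\sup_s(\sin s-s)/s^2=1/\pi$, and Young's inequality with a state-dependent weight. The second stage dominates the coupling to the velocity errors, separately near the origin and far from it. The domination asserted far from the origin does not hold (Example~\ref{ex:K}).

In this paper, we prove the result for the same function and the same gains. In the first stage, we write the quadratic part of the function as a sum of squares and differentiate it exactly. A single indefinite term appears, which is bounded by completing a square and using $1-\sinc t\le t^2/6$. The second stage is unnecessary for the CLF property, since the input can cancel the coupling. This also removes the restriction on the weight $\mu$. The further claim in \cite{whw}, that $V$ decreases under the nominal controller for small $\mu$, follows from one gradient bound valid on the whole state space. We also give a complete proof of the $\gamma m$-QP theorem, which needs no Lipschitz continuity of the feedback.

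Several ingredients are known. Making a weak Lyapunov function strict by adding a cross term and a function of the energy is a standard technique \cite{malisoff}. The closest calculations are those of \cite{modular,partI}, where the square of the energy absorbs a quadratic error term; see \cite[Lemma~1 and Theorem~2]{modular}. The cancellation is ordinary integrator backstepping \cite{khalil}. The solution of the QP by multipliers follows \cite{jankovic}, and the invariance argument is a simple case of the scalar comparison arguments in \cite{konda}. No result of \cite{whw} is used in the proofs.

Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:main} gives the results on the CLF, the CBF, and the controller. Section~\ref{sec:ex} shows by examples why three conventions are needed, and Section~\ref{sec:con} concludes. The proof of the CLF result is in Appendix~\ref{app}.

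\section{Preliminaries on Safety-Critical Control}\label{sec:pre}

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm and $\lambda_M(P)$ for the largest eigenvalue of a symmetric matrix $P$. The classes $\mathcal K$ and $\mathcal K_\infty$ are as in \cite{khalil}. We set $\sinc t:=(\sin t)/t$ and $\sinc 0:=1$.

Let $f$ and $g$ be locally Lipschitz, with $f(0)=0$, and consider
\begin{equation}\label{eq:NL}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^p.
\end{equation}

\begin{definition}[CLF]
Let $\sigma$ be continuous and positive definite. A smooth, positive definite, proper function $V$ is a \emph{global CLF with margin $\sigma$} if
\[
L_gV(x)=0\implies L_fV(x)+\sigma(x)<0,\qquad x\ne0.
\]
The margin is \emph{of class $\mathcal K$} if $\sigma(x)=\kappa(|x|)$ with $\kappa\in\mathcal K$. The CLF has the \emph{small control property} if, for each $\varepsilon>0$, every sufficiently small $x\neq0$ admits an input with $|u|<\varepsilon$ and $L_fV+L_gVu<0$.
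\end{definition}

The definition printed in \cite{whw} has a class-$\mathcal K$ margin, whereas the property addressed in its proof is that $\dot V$ can be made negative definite. Proposition~\ref{prop:clf} and Example~\ref{ex:K} settle both readings.

For $h\in C^1$, let $C:=\{h\ge0\}$ and, as in \cite{ames,han}, $\intr C:=\{h>0\}$.

\begin{definition}[CBF]
The function $h$ is a (zeroing) \emph{CBF} if, for some $\alpha_h\in\mathcal K$,
\[
L_gh(x)=0\implies L_fh(x)+\alpha_h(h(x))\ge0,\qquad x\in C.
\]
\end{definition}

We extend $\alpha_h$ to an odd function on $\R$. Fix $m,\gamma\ge1$ and put
\[
a_1:=L_fV+\sigma,\quad b_1:=L_gV,\quad a_2:=-L_fh-\alpha_h(h),\quad b_2:=-L_gh.
\]
Let $\bar a_1:=\gamma a_1$ if $a_1\ge0$, and $\bar a_1:=a_1$ otherwise. The $\gamma m$-QP is
\begin{equation}\label{eq:QP}
\min_{u,\delta}\ \tfrac12\big(|u|^2+m|\delta|^2\big)\quad\text{s.t.}\quad
F_1:=\bar a_1+b_1(u+\delta)\le0,\quad F_2:=a_2+b_2u\le0.
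\end{equation}
Wherever it is feasible, it has a unique minimizer, whose first component we call $u^\star(x)$. A closed-loop solution is a locally absolutely continuous curve that satisfies \eqref{eq:NL} with $u=u^\star(x)$ almost everywhere. A set is \emph{forward invariant} if every solution starting in it remains there throughout its interval of existence.

\section{Problem Formulation and Main Results}\label{sec:main}

After an invertible linear change of the wheel torques, the robot model is
\begin{equation}\label{eq:robot}
\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=\omega,\quad \dot v=u_v,\quad \dot\omega=u_\omega.
\end{equation}
The task is to park at the origin without leaving a prescribed set.

\subsection{Construction of the global CLF}

Write $(x,y)=-\rho(\cos\psi,\sin\psi)$ with $\rho>0$, and let $\alpha:=\psi-\theta$. Then
\[
\dot\rho=-v\cos\alpha,\qquad \dot\alpha=\frac v\rho\sin\alpha-\omega,\qquad \dot\psi=\frac v\rho\sin\alpha.
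\]
Fix $\lambda\ge1$ and $k_\rho,k_\alpha,k_z,k_\omega>0$. The velocity commands of \cite{aicardi} are
\[
v^*:=k_\rho\rho\cos\alpha,\qquad \omega^*:=k_\alpha\alpha+k_\rho\sinc(2\alpha)(\alpha+\lambda\psi).
\]
Following \cite{han,whw}, let $z:=(v-v^*)/\rho$ and $\tilde\omega:=\omega-\omega^*$. In terms of the column vectors $\eta:=(\rho,\alpha,\psi)$, $\zeta:=(z,\tilde\omega)$, $\chi:=(\eta,\zeta)$, and $\bar u:=(u_v/\rho,u_\omega)$, the model becomes
\begin{equation}\label{eq:sys}
\dot\eta=
\underbrace{\begin{bmatrix}-k_\rho\rho\cos^2\alpha\\ -k_\alpha\alpha-k_\rho\lambda\sinc(2\alpha)\psi\\ k_\rho\sinc(2\alpha)\alpha\end{bmatrix}}_{f_\nom}
+\underbrace{\begin{bmatrix}-\rho\cos\alpha&0\\ \sin\alpha&-1\\ \sin\alpha&0\end{bmatrix}}_{g_\nom}\zeta,
\qquad \dot\zeta=d(\chi)+\bar u,
\end{equation}
where $d_1:=(k_\rho\cos\alpha+z)^2\cos\alpha+k_\rho\dot\alpha\sin\alpha$ and $d_2:=-\dot\omega^*$.

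The state space is $\{\rho>0\}$. The functions $f_\nom$, $g_\nom$, $d$, and the function $V$ below extend smoothly to $\R^5$. Definiteness and properness refer to these extensions, and stability refers to the coordinates $\chi$. Since $\rho$ divides $\dot\rho$, a bounded solution cannot reach $\rho=0$ in finite time.

For any smooth $\tau:\R^5\to\R^2$ with $\tau(0)=0$, the feedback
\begin{equation}\label{eq:fb}
(u_v,u_\omega)=\diag(\rho,1)\,(\tau-d)
\end{equation}
gives $\dot\zeta=\tau$. It is smooth, and it vanishes at $\chi=0$ because $d_2(0)=0$. The \emph{nominal controller} of \cite{whw} is the choice $\tau=-K\zeta$, where $K:=\diag(k_z,k_\omega)$.

The function proposed in \cite{whw} is
\begin{equation}\label{eq:V}
V:=\mu\int_0^{\ln(1+W)}(1-e^{-t})\,\mathrm dt+\tfrac12\zeta^\top K^{-1}\zeta,
\qquad W:=W_1+W_2+\tfrac q2W_1^2,
\end{equation}
where $W_1:=\frac12(\rho^2+\alpha^2+\lambda\psi^2)$, $W_2:=\xi^\top P\xi$, $\xi:=(\alpha,\psi)$, and
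\[
P=[p_{ij}]:=\begin{bmatrix}\dfrac{1+\lambda}{2k_\alpha\lambda}&\dfrac1{2k_\rho\lambda}\\[3mm]
\dfrac1{2k_\rho\lambda}&\dfrac{k_\alpha^2+k_\rho^2\lambda^2+k_\rho^2\lambda}{2k_\alpha k_\rho^2\lambda}\end{bmatrix},
\qquad q:=\frac{16}{\pi^2}\frac{k_\rho^2}{k_\alpha}\lambda^2\lambda_M^2(P).
\]
We abbreviate $D:=-L_{f_\nom}W$ and $\varphi:=W/(1+W)^2$.

\begin{proposition}[Global CLF]\label{prop:clf}
Let $\lambda\ge1$ and $k_\rho,k_\alpha,k_z,k_\omega>0$. Then $D\ge\min\{k_\rho,\frac23\}|\eta|^2$, and the following hold for \eqref{eq:sys} with input $(u_v,u_\omega)$.
\begin{enumerate}
\item[(i)] For every $\mu>0$, $V$ is a global CLF with the small control property. For each $\epsilon\in(0,\mu)$, it admits the margin
\begin{equation}\label{eq:margin}
\sigma:=\epsilon\varphi D+\tfrac12|\zeta|^2.
\end{equation}
\item[(ii)] Under the nominal controller, $\dot V\le-\frac12(\mu\varphi D+|\zeta|^2)$ for all $\mu\in(0,\bar\mu]$, where
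\[
\frac1{\bar\mu}:=(1+2q)\Big(\frac2{k_\rho q}+3\big(\lambda+2\lambda_M(P)\big)^2\Big).
\]
\item[(iii)] For every $\mu>0$, $e^{V/\mu}-1$ is a global CLF with a class-$\mathcal K$ margin and the small control property.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{remark}
Part (i) is \cite[Proposition~1]{whw} with the upper bound on $\mu$ removed. It needs only Steps 1 and 2 of the appendix. Part (ii) is the strict Lyapunov property announced in the abstract of \cite{whw}, now with an explicit threshold.
\end{remark}

\subsection{Construction of the CBF}

We take the barrier function, and its verification, from \cite[Proposition~2]{whw}.

\begin{proposition}[CBF]\label{prop:cbf}
If $h_0\in C^1(\R^2)$ and $l_v,l_\omega>0$, then $h:=h_0(x,y)-l_vv^2-l_\omega\omega^2$ is a CBF for \eqref{eq:robot}, with any $\alpha_h\in\mathcal K$.
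\end{proposition}

\begin{proof}
We have $L_gh=-2[\,l_vv\ \ l_\omega\omega\,]$ and $L_fh=v\,\nabla h_0\cdot(\cos\theta,\sin\theta)$. Thus $L_gh=0$ implies $L_fh=0$, while $\alpha_h(h)\ge0$ on $C$.
\end{proof}

\subsection{Safety-Critical Control Design}

We return to the general system \eqref{eq:NL}. Set
\[
c:=\begin{bmatrix}\bar a_1\\ a_2\end{bmatrix},\qquad
\Gamma:=\begin{bmatrix}(1+\frac1m)|b_1|^2&b_1b_2^\top\\ b_1b_2^\top&|b_2|^2\end{bmatrix}.
\]
If $b_1$ and $b_2$ are nonzero, then $\Gamma$ is positive definite by the Cauchy--Schwarz inequality, and we let $(\mu_1,\mu_2):=\Gamma^{-1}c$. By Cramer's rule, $\mu_1$ has the sign of $c_1-\Gamma_{12}c_2/\Gamma_{22}$, and $\mu_2$ has the sign of $c_2-\Gamma_{12}c_1/\Gamma_{11}$. The four regions of \cite[Theorem~1]{whw} are therefore
\begin{align*}
\Omega_0&:=\{c_1<0,\ c_2<0\},& \Omega_1&:=\{c_1\ge0,\ \mu_2<0\},\\
\Omega_2&:=\{c_2\ge0,\ \mu_1<0\},& \Omega_{12}&:=\{\mu_1\ge0,\ \mu_2\ge0\}\setminus\Omega_0.
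\end{align*}
Where $b_1$ or $b_2$ vanishes, $\mu_1$ and $\mu_2$ are undefined. We assign such a point to $\Omega_i$ if $b_i\ne0$ and $c_i\ge0$ for some $i\in\{1,2\}$, and to $\Omega_0$ otherwise.

\begin{theorem}\label{thm}
Let $V$ be a CLF for \eqref{eq:NL} with any margin $\sigma$, let $h$ be a CBF, and let $0\in\intr C$. Then \eqref{eq:QP} is feasible on $C$, the four regions cover $C$, and on $C$
\begin{equation}\label{eq:law}
u^\star=\begin{cases}
0,&x\in\Omega_0\cup\{0\},\\[1mm]
-\dfrac m{m+1}\dfrac{\bar a_1}{|b_1|^2}b_1^\top,&x\in\Omega_1,\\[3mm]
-\dfrac{a_2}{|b_2|^2}b_2^\top,&x\in\Omega_2,\\[3mm]
-\mu_1b_1^\top-\mu_2b_2^\top,&x\in\Omega_{12}.
\end{cases}
\end{equation}
The set $C$ is forward invariant. If, in addition, $V$ has the small control property and $\frac{\gamma m}{m+1}=1$, then the origin is locally asymptotically stable.
\end{theorem}

\begin{proof}
\emph{The formula.} For $\nu\in\R^2$, the pair $u=-\nu_1b_1^\top-\nu_2b_2^\top$, $\delta=-\nu_1b_1^\top/m$ minimizes the Lagrangian of \eqref{eq:QP} and gives $F=c-\Gamma\nu$. It therefore solves \eqref{eq:QP} whenever
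\[
\nu\ge0,\qquad c-\Gamma\nu\le0,\qquad \nu^\top(c-\Gamma\nu)=0.
\]
These conditions hold on $\Omega_0,\Omega_1,\Omega_2,\Omega_{12}$ for $\nu=0$, $(c_1/\Gamma_{11},0)$, $(0,c_2/\Gamma_{22})$, $(\mu_1,\mu_2)$, respectively. This includes the points of $C$ where some $b_i=0$, because there $c_i\le0$ by the CLF or CBF property. The origin lies in $\Omega_0$, since $b_1(0)=0$, $c_1(0)=0$, and $c_2(0)=-\alpha_h(h(0))<0$.

To see that the regions cover $C$, let $b_1,b_2\ne0$ and $x\notin\Omega_0$. Choose $i$ with $c_i\ge0$, and let $j$ be the other index. If $x\notin\Omega_i\cup\Omega_{12}$, then $\mu_j\ge0>\mu_i$. Now $\mu_ic_i+\mu_jc_j=c^\top\Gamma^{-1}c>0$ forces $c_j>0$, so $x\in\Omega_j$.

\emph{Safety.} Along any solution, $F_2\le0$ gives $\dot h\ge-\alpha_h(h)$ almost everywhere. Thus $h$ increases on every interval on which it is negative, so it cannot pass from zero to a negative value.

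\emph{Stability.} With the barrier constraint deleted, the optimal input is the minimum-norm law \cite{freeman}
\begin{equation}\label{eq:u0}
u_0:=-\max\{c_1,0\}\,b_1^\top/\Gamma_{11}\qquad(u_0:=0\text{ if }b_1=0).
\end{equation}
For $\frac{\gamma m}{m+1}=1$, it satisfies
\begin{equation}\label{eq:dec}
L_fV+b_1u_0=L_fV-\max\{a_1,0\}\le-\sigma.
\end{equation}
Since $a_2(0)<0$ and $V$ has the small control property, there are $\varepsilon>0$ and a ball $B\subset C$ about the origin such that
\[
a_2+\varepsilon|b_2|<0\quad\text{and}\quad L_fV<\varepsilon|b_1|\qquad\text{on }B\setminus\{0\}.
\]
On this set, every input with $|u|\le\varepsilon$ gives $F_2<0$. If $|u^\star|\le\varepsilon$, then $\nu_2=0$ and $u^\star=u_0$. If $|u^\star|>\varepsilon$, then $b_1u^\star<-\varepsilon|b_1|$. Otherwise, an input of length $\varepsilon$ with $b_1u=-\varepsilon|b_1|$ would be feasible with the same $\delta$ and would cost less. In both cases,
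\[
\dot V\le\max\{-\sigma,\ L_fV-\varepsilon|b_1|\}.
\]
The right-hand side is continuous and negative definite on $B$, so the origin is asymptotically stable.
\end{proof}

\begin{remark}\label{rem:cont}
The law $u^\star$ is continuous on the open set of all $x\ne0$ with $b_2\ne0$ or $a_2<0$. Indeed, at such an $x$, strictly feasible pairs $(u,\delta)$ exist, and by convexity they are dense among the feasible pairs. Each remains feasible at nearby states. Hence, as $x_j\to x$, the minimizers at $x_j$ are bounded, and each limit point is feasible at $x$ and costs no more than any strictly feasible pair. It is therefore the minimizer at $x$. By Peano's theorem, solutions exist from every point of this set, which contains $B\setminus\{0\}$.
\end{remark}

For the robot, \cite{whw} poses the QP in the scaled input $\bar u$. Since $d(0)=(k_\rho^2,0)\neq0$, the drift in \eqref{eq:sys} does not vanish at the origin, and the stability assertion of Theorem~\ref{thm} does not apply directly. We supply the missing argument.

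\begin{proposition}\label{prop:robot}
Consider \eqref{eq:QP} for \eqref{eq:sys} on $\{\rho>0\}$, with input $\bar u$, the CLF \eqref{eq:V}, the margin \eqref{eq:margin}, and the CBF of Proposition~\ref{prop:cbf}.\footnote{The margin \eqref{eq:margin} and the entry $-1$ of $g_\nom$ are printed with the opposite signs in \cite{whw}.} The QP is feasible on $C$, its solution is continuous on $\intr C\cap\{\rho>0\}$, and $C$ is forward invariant. So is $\intr C$ if $\alpha_h$ is locally Lipschitz. If $h_0(0,0)>0$, then $F_2<0$ near $\chi=0$. If also $\frac{\gamma m}{m+1}=1$, then $\chi=0$ is locally asymptotically stable.
\end{proposition}

\begin{proof}
Away from the origin, the arguments for the formula and for safety use only the CLF and CBF implications, so they apply here. On $\intr C$, $b_2=0$ implies $a_2=-\alpha_h(h)<0$, and Remark~\ref{rem:cont} gives continuity. If $\alpha_h$ is locally Lipschitz, then on each compact time interval $\dot h\ge-Lh$ for some $L$, so $h$ stays positive.

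By Step 2 of the appendix, $a_1+b_1(\tau-d)\le0$ for a smooth $\tau$. Hence $|u_0|\le\gamma|\tau-d|$, which is bounded near the origin. As $\chi\to0$, we have $(v,\omega)\to0$, so $b_2\to0$ and $a_2\to-\alpha_h(h_0(0,0))<0$. Near the origin, $u_0$ thus gives $F_2<0$ and is the optimal input. Stability follows from \eqref{eq:dec}.
\end{proof}

\begin{remark}
The Lipschitz condition is absent from \cite[Proposition~3]{whw}. We add it because $\dot h=-\alpha_h(h)$ while the barrier constraint is active, and solutions of $\dot h=-\sqrt h$ reach zero in finite time. We do not claim continuity of the QP law at $\chi=0$, which lies outside the state space.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[$V$ has no class-$\mathcal K$ margin]\label{ex:K}
Fix $\mu>0$, take $\alpha=\pi/2$, $\psi=0$, $\zeta=0$, and let $\rho\to\infty$. On this ray $L_gV=0$. Moreover, $D=O(\rho^2)$ by \eqref{eq:W1dot} and \eqref{eq:W2dot}, while $\varphi\le1/W=O(\rho^{-4})$. Hence $L_fV=-\mu\varphi D\to0$, which excludes a class-$\mathcal K$ margin. It also shows that $\mu\varphi D$ cannot dominate a positive multiple of $(W/(1+W))^2$, as the last estimate of \cite[Appendix~A]{whw} requires.
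\end{example}

\begin{example}[Solutions need not exist for all time]
The system $\dot x_1=x_1^3+x_2$, $\dot x_2=u$ has the CLF $x_1^2+(x_2+x_1+x_1^3)^2$ and the CBF $1-x_2^2$. On $C$ we have $\dot x_1\ge x_1^3-1$. Under any feedback, a solution from $(2,0)$ that stays in $C$ therefore has a bounded interval of existence.
\end{example}

\begin{example}[$0\in\intr C$ must mean $h(0)>0$]
For $\dot x_1=x_2$, $\dot x_2=u$, take $h=x_2^2$ and $\alpha_h(t)=t$. Then $h$ is a CBF and $C=\R^2$. If $x_1(0),x_2(0)>0$, the constraint $\dot h\ge-h$ keeps $x_2$ positive. Thus $x_1$ increases, and the origin is not attractive.
\end{example}

\section{Conclusions}\label{sec:con}

The global CLF property of the function in \cite{whw}, with a positive definite margin, reduces to one scalar inequality and holds for every $\mu>0$. A bound on $\mu$ is used only to obtain decrease under the nominal controller, and that bound is explicit. In the $\gamma m$-QP theorem, safety and local stability follow directly from the constraints and from optimality.

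\appendix
\numberwithin{equation}{section}
\section{Proof of Proposition~\ref{prop:clf}}\label{app}

Write $k:=k_\rho$, $a:=k_\alpha$, $r:=a/(2k)$, $s:=\sinc(2\alpha)$, and $S:=1+qW_1$. Then $\nabla W=S\nabla W_1+\nabla W_2$, and comparing coefficients with $P$ gives
\begin{equation}\label{eq:sos}
W_2=\frac1{2a}\Big[\alpha^2+(1+\lambda)\psi^2+\frac{(\alpha+2r\psi)^2}{\lambda}\Big]\ge0.
\end{equation}

\emph{Step 1: the bound on $D$.} Along $f_\nom$ we have $\dot\alpha=-a\alpha-k\lambda s\psi$ and $\dot\psi=ks\alpha$, so $\dot\alpha+2r\dot\psi=-a(1-s)\alpha-k\lambda s\psi$. Therefore
\begin{align}
L_{f_\nom}W_1&=-k\rho^2\cos^2\alpha-a\alpha^2,\label{eq:W1dot}\\
L_{f_\nom}W_2&=-|\xi|^2+(1-s)\Big[\psi^2-\frac{\alpha(\alpha+2r\psi)}\lambda\Big]
\le-|\xi|^2+\tfrac23(1+r^2)\alpha^2\psi^2.\label{eq:W2dot}
\end{align}
The inequality uses $0\le1-s\le\frac23\alpha^2$, $-\alpha(\alpha+2r\psi)\le r^2\psi^2$, and $\lambda\ge1$.

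The damping $aS\alpha^2$ absorbs the last term. Indeed,
\[
k\lambda\,\lambda_M(P)\ge k\lambda p_{22}=r+\frac{\lambda(1+\lambda)}{4r}\ge r+\frac1{2r}\ge\sqrt{1+r^2}.
\]
Since $\pi^2<12$, this gives $aq\ge\frac43(1+r^2)$, and so $aS\ge\frac23(1+r^2)(\rho^2+\psi^2)$. Consequently,
\begin{equation}\label{eq:D}
D\ge|\xi|^2+\rho^2\big(kS\cos^2\alpha+\tfrac23\alpha^2\big)\ge\min\{k,\tfrac23\}|\eta|^2,
\end{equation}
where the second inequality uses $S\ge1$ and $\alpha^2\ge\sin^2\alpha$.

\emph{Step 2: proof of (i).} The integral in \eqref{eq:V} equals $\ln(1+W)-W/(1+W)$. As a function of $W$, it vanishes at zero, is unbounded, and has derivative $\varphi$. Since $W\ge W_1$ by \eqref{eq:sos}, $V$ is smooth, positive definite, and proper. With $G:=(L_{g_\nom}W)^\top$, the feedback \eqref{eq:fb} gives
\begin{equation}\label{eq:Vdot}
\dot V=-\mu\varphi D+\zeta^\top\big(\mu\varphi G+K^{-1}\tau\big).
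\end{equation}
Choose $\tau=-K(\zeta+\mu\varphi G)$. Then $\dot V=-\mu\varphi D-|\zeta|^2<-\sigma$ for $\chi\ne0$, and $\sigma$ is positive definite by \eqref{eq:D}. This feedback is continuous and vanishes at the origin, so $V$ is a global CLF with the small control property.

\emph{Step 3: proof of (ii).} We have $\partial_\rho W=S\rho$ and $|\nabla_\xi W|\le S(\lambda+2\lambda_M(P))|\xi|$. The last two rows of $g_\nom$ form a matrix of norm at most $\sqrt3$. Hence
\[
|G|\le S\Big(\rho^2|\cos\alpha|+\sqrt3\,\big(\lambda+2\lambda_M(P)\big)|\xi|\Big).
\]
Since $S\ge q\rho^2/2$, \eqref{eq:D} gives $D\ge\frac{kq}2\rho^4\cos^2\alpha+|\xi|^2$. Also, $S^2\le1+2qW$ gives $\varphi S^2\le1+2q$. The Cauchy--Schwarz inequality now yields $\varphi|G|^2\le D/\bar\mu$. For $\tau=-K\zeta$ and $\mu\le\bar\mu$, \eqref{eq:Vdot} gives
\[
\dot V\le-\mu\varphi D+\tfrac12\mu^2\varphi^2|G|^2-\tfrac12|\zeta|^2\le-\tfrac12\big(\mu\varphi D+|\zeta|^2\big).
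\]

\emph{Step 4: proof of (iii).} Use the feedback of Step 2. Since $e^{V/\mu}\ge\max\{1,(1+W)/e\}$,
\[
-\frac{\mathrm d}{\mathrm dt}\big(e^{V/\mu}-1\big)\ge\frac{WD}{e(1+W)}+\frac{|\zeta|^2}\mu.
\]
By \eqref{eq:D}, the right-hand side is continuous, positive definite, and proper on $\R^5$. Every such function is at least $2\kappa(|\chi|)$ for some $\kappa\in\mathcal K_\infty$ \cite[Lemma~4.3]{khalil}. Thus $\kappa(|\chi|)$ is a margin, and the same feedback gives the small control property.\qed

\end{document}
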